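# THERMODYNAMIC RECALL: EXACT TRAJECTORIES AND CRITICAL WINDOWS IN MULTI-MODAL ASSOCIATIVE MEMORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An associative memory succeeds when its dynamics ends at the right prototype. For the Multi-modal Transformer Associative Memory (mTAM), existing theory shows that trajectories converge to some stationary point, and derives a critical load from the scores at one fixed query. We determine the whole trajectory for Gaussian keys at exponential load, for every interaction graph and cross-modal covariance, and for almost every load and temperature. As the dimension grows, the dynamics converges, uniformly in time, to an explicit Markov chain driven by Poisson–Dirichlet weights. This gives the law of the endpoint and of the arc length, together with a convergence rate. It also gives an exact criterion for the limiting retrieval probability to be zero, one, or strictly in between. The fixed-query load condition turns out not to be necessary for retrieval. At low temperature the transition occupies a window of loads with explicit endpoints. The window closes for all cues exactly when the effective noise covariance has a single positive eigenvalue.

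## 1 INTRODUCTION

Retrieval in an attention-based memory is iterative: the output of one softmax is the query of the next. Agliari et al. (2026a) introduced mTAM and proved two main results about it. Their Theorem 1 states that the energy decreases and that each trajectory has finite length and converges. Their Theorems 5 and 6 give the exponential load at which, for a fixed query, a Gaussian distractor outscores the target. The first result does not say where a trajectory ends or how soon. The second needs a query independent of the distractors, and one update destroys this independence.

Related work has the same two limitations. Convergence rates are known near well-separated patterns (Ramsauer et al., 2020; Villatoro, 2026) or in terms of a Łojasiewicz exponent (Yamasaki & Tanaka, 2023). The stationary points are finite in number (Wang, 2026) and their bifurcations have been studied (Schimmenti & Ciarchi, 2026), but this does not determine which one is reached. The closest work on capacity is Lucibello & Mézard (2024). They used the Random Energy Model (REM; Derrida, 1981) to compute storage thresholds and basins for isotropic patterns, by comparing signal and noise at a given state. Achilli et al. (2025) extended the storage analysis to structured patterns, and Agliari et al. (2026b) treated one-step recall in binary hetero-associative networks. Multi-step mean-field equations have been derived at polynomial load (Clark, 2025). We know of no earlier solution of the multi-step dynamics at exponential load.

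We give such a solution in the Gaussian ensemble of Agliari et al. (2026a). Theorem 1 strengthens their convergence theorem in this ensemble to a limit law for the entire trajectory. Theorem 2 and Corollary 1 replace their fixed-query critical load by the exact phase diagram of the dynamics. The behavior of a single softmax at a fixed query is classical REM theory (Ruelle, 1987; Ben Arous et al., 2005). Our contribution is to control repeated use of the same keys. We reveal a subexponential number of keys at each step, and use energy descent to show that later steps sample an essentially unexplored region of key space. Conditioning an iteration on its past is an idea we take from Bolthausen (2014). Appendix A lists the notation.

## 2 THE mTAM DYNAMICS AT EXPONENTIAL LOAD

Fix $L$ modalities, a row-normalized adjacency matrix $\bar A$ and a cross-modal covariance $\Gamma$, with $M:=\bar A\Gamma\bar A^\top\ne0$. The keys $k_\mu\sim\mathcal N(0,\Gamma\otimes I_d)$ are independent. The effective keys $\xi_\mu:=(\bar A\otimes I_d)k_\mu$ therefore have law $\gamma:=\mathcal N(0,M\otimes I_d)$. The consensus update of mTAM is

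$$z_{t+1}=T(z_t),\qquad T(z)=\sum_\mu p_\mu(z)\,\xi_\mu,\qquad p_\mu(z)\propto e^{\beta\langle z,\xi_\mu\rangle}. \tag{1}$$

Here $\beta>0$ is fixed; it is the $\tilde\beta$ of Agliari et al. (2026a). We also write $M$ for $M\otimes I$. Its largest and smallest positive eigenvalues are $\lambda_{\max}$ and $\lambda_{\min}$.

The memory holds a fixed number $r\ge1$ of *planted* keys $\xi^\star_1,\dots,\xi^\star_r$, and $K$ *distractors*, with $d^{-1}\log K\to\alpha\in(0,\infty)$. Thus $\alpha=L\alpha_{\rm tot}$. The cue $z_0$ and the planted keys are jointly independent of the distractors. Taking $r>1$ allows chimeric cues, whose modalities point to different prototypes.

**Overlaps.** The *overlap matrix* of $u,v\in\mathbb R^L\otimes\mathbb R^d$ has entries $d^{-1}\langle u^{(a)},v^{(b)}\rangle$. Its trace is $(u,v)$, and $|u|^2:=(u,u)=\|u\|^2/d$. We use the same notation, without the factor $d^{-1}$, in the limit space $\mathbb H=\mathbb R^L\otimes\ell^2$. A vector of $\mathbb H$ is *typical* if its overlap matrix with itself is $M$. It is *fresh* if, in addition, its overlap matrix with every previously introduced vector is zero.

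We assume that the overlap matrices of $(z_0,\xi_1^\star,\dots,\xi_r^\star)$ converge in probability to those of deterministic vectors $(x_0,\eta_1^\star,\dots,\eta_r^\star)$ in $\mathbb H$. The $\eta_i^\star$ are then typical, with zero mutual overlaps. We make two nondegeneracy assumptions, the second of which is vacuous for $r=1$.

- **(C1)** $x_0$ has a nonzero component in the top eigenspace of $M$.
- **(C2)** For each $k\ge0$, the positive numbers among $(M^kx_0,\eta_i^\star)$, $1\le i\le r$, are distinct.

**Background free energy.** Put $\rho(x):=(x,Mx)$ and

$$\phi(x):=\min_{0<b\le\beta}\Big\{\frac\alpha b+\frac{b\rho(x)}2\Big\},\qquad b(x):=\min\Big\{\beta,\sqrt{2\alpha/\rho(x)}\Big\},\qquad y(x):=b(x)Mx. \tag{2}$$

The function $\phi$ is the REM free energy of the distractors, and the minimum is attained at $b(x)$.

For $0<\theta<1$, the Poisson–Dirichlet law $\mathrm{PD}(\theta)$ is the law of the sequence $w_j=E_j^{-1/\theta}/\sum_iE_i^{-1/\theta}$, where $E_1<E_2<\cdots$ form a unit-rate Poisson process on $(0,\infty)$.

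**The limit chain.** The chain carries a state $x_t\in\mathbb H$ and a finite list $\mathcal L_t$, starting from $x_0$ and $\mathcal L_0=\{\eta_1^\star,\dots,\eta_r^\star\}$. Let $m_t:=\max_{\eta\in\mathcal L_t}(x_t,\eta)$ and $y_t:=y(x_t)$. There are three kinds of step.

1. *Recall.* If $m_t>\phi(x_t)$ and the maximizer is unique, then $x_{t+1}$ is that maximizer.
2. *Diffuse.* If $m_t<\phi(x_t)$ and $\beta^2\rho(x_t)<2\alpha$, then $x_{t+1}=y_t=\beta Mx_t$.
3. *Condensed.* If $m_t<\phi(x_t)$ and $\beta^2\rho(x_t)>2\alpha$, draw $w_t\sim\mathrm{PD}(b(x_t)/\beta)$ and take fresh vectors $g_{t,1},g_{t,2},\dots$. Set
$$x_{t+1}=y_t+\sum_jw_{t,j}\,g_{t,j},$$
and add $\eta_t:=y_t+g_{t,1}$ to the list.

If no rule applies, the chain stops at a *tie*. It *locks* when it recalls its current state, after which it is constant. We call $(\alpha,\beta)$ *regular* if ties have probability zero and $1/\beta$ is not an eigenvalue of $M$.

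**Theorem 1 (Exact Trajectories and Their Limits).** *Lebesgue-almost every $(\alpha,\beta)\in(0,\infty)^2$ is regular. For each regular pair the following hold.*

***(i)*** *Almost surely, the chain makes finitely many condensed steps and then either locks or tends to $0$ by diffuse steps. The second outcome requires $\beta\lambda_{\max}<1$.*

***(ii)*** *The dynamics (1) can be coupled with the chain so that, as $d\to\infty$, all overlap matrices among the states $z_t$ and the planted keys converge in probability to those of the chain, uniformly over all times. Moreover,*

$$\frac1{\sqrt d}\sum_{t\ge0}\|z_{t+1}-z_t\|-\sum_{t\ge0}|x_{t+1}-x_t|\ \xrightarrow{\ \mathbb P\ }\ 0 .$$

***(iii)*** *Let $z_\infty=\lim_tz_t$. For each $\varepsilon>0$ there are constants $t_0,c>0$ such that, for all large $d$, one of the following holds with probability at least $1-\varepsilon$.*

- *The chain locks, and the corresponding stored key $\xi_\mu$ satisfies $p_\mu(z_t)\ge1-e^{-cd}$ for all $t\ge t_0$. Also $\|z_t-z_\infty\|\le e^{-cd(t-t_0)}$ for all $t\ge t_0$.*
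- *The chain tends to $0$, and $\|z_\infty\|\le e^{-cd}$. Also $|z_t-z_\infty|\le(\beta\lambda_{\max}+\varepsilon)^{t-t_0}$ for all $t\ge t_0$.*

Thus, when $\beta\lambda_{\max}>1$, the network settles on a single stored prototype after a number of steps that is bounded in probability. This holds however large $\alpha$ is. The transient can remain random as $d\to\infty$, because a condensed step puts macroscopic weight on individual distractors. The proof is in Appendices B and C.

## 3 CAPACITY THEORY: FROM A CRITICAL LOAD TO A CRITICAL WINDOW

Let $r=1$, with target $\eta:=\eta_1^\star$. Define $P_{\rm ret}$ as the limit, as $d\to\infty$, of the probability that the target has consensus weight above $1/2$ at $z_\infty$.

**The noiseless path.** Removing the fresh vectors and the recall rule from the chain leaves a deterministic recursion:

$$\bar x_0=x_0,\qquad \bar x_{t+1}=y(\bar x_t),\qquad t_\star:=\inf\{t:(\bar x_t,\eta)>\phi(\bar x_t)\}.$$

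**Theorem 2 (Retrieval Trichotomy).** *For regular $(\alpha,\beta)$, the limit $P_{\rm ret}$ exists and equals the probability that the chain locks at $\eta$.*

***(i)*** *If $t_\star=\infty$ or $\operatorname{Tr}M\le\phi(\eta)$, then $P_{\rm ret}=0$.*

***(ii)*** *If $t_\star<\infty$, $\operatorname{Tr}M>\phi(\eta)$, and $\beta^2\rho(\bar x_t)<2\alpha$ for all $t<t_\star$, then $P_{\rm ret}=1$.*

***(iii)*** *In every other case, $0<P_{\rm ret}<1$.*

**Critical window.** Define

$$\sigma_k:=\frac{(M^kx_0,\eta)_+^2}{2\,(x_0,M^{2k+1}x_0)},\qquad \sigma_\star:=\frac{(\operatorname{Tr}M)^2}{2\operatorname{Tr}M^2},$$

$$\alpha_-:=\min\{\sigma_0,\sigma_\star\},\qquad\alpha_+:=\min\Big\{\sup_{k\ge0}\sigma_k,\ \sigma_\star\Big\}. \tag{3}$$

For a cue with nonnegative signal, $\sigma_0/L$ is the critical load $\alpha_{{\rm tot},c}$ of Agliari et al. (2026a, Eq. 6). The value $\sigma_\star/L$ is the same formula evaluated at the target itself.

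**Corollary 1 (Critical Window).**

***(i)*** *Suppose $\beta\lambda_{\min}>1$ and $\beta^2\rho(x_0)>L$. At regular pairs,*

$$P_{\rm ret}=1\ \text{ if }\alpha<\alpha_-,\qquad 0<P_{\rm ret}<1\ \text{ if }\alpha_-<\alpha<\alpha_+,\qquad P_{\rm ret}=0\ \text{ if }\alpha>\alpha_+ .$$

***(ii)*** *If $\alpha<\alpha_+$ and $\beta\lambda_{\min}>1$, some rescaled cue $\kappa z_0$ with $\kappa>0$ has $P_{\rm ret}=1$. If $\alpha>\alpha_+$, every such cue has $P_{\rm ret}=0$ at each of its regular pairs.*

***(iii)*** *We have $\alpha_-=\alpha_+$ for all cues if and only if $M$ has exactly one distinct positive eigenvalue.*

So $\alpha_+$ is the exact capacity available to a cue whose amplitude may be tuned. It can exceed $\sigma_0$ because the distractors, acting together, multiply the state by $M$, and this can filter noise out of the cue. For $L=1$ the multiplication is a rescaling and no window appears.

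## 4 EXAMPLES

All examples are exact evaluations of the formulas above.

**Example 1: Exponential capacity at zero fixed-query load.** Take the complete graph without self-loops on $L\ge3$ modalities, with $\Gamma=I$. Start each modality at its own clean key of the target. The matrix $\bar A$ is symmetric, with eigenvalue $1$ once and $-1/(L-1)$ otherwise. Hence

$$\sigma_k=\frac{(\operatorname{Tr}\bar A^{2k+1})^2}{2\operatorname{Tr}\bar A^{4k+2}}=\frac{\big(1-(L-1)^{-2k}\big)^2}{2\big(1+(L-1)^{-4k-1}\big)},\qquad\sigma_\star\ge\frac12 .$$

The fixed-query critical load is $0$, whereas $\alpha_+=1/2$. For every $\alpha<1/2$, at low temperature, a suitably scaled cue retrieves the target among $e^{\alpha d}$ prototypes with probability tending to one.

**Example 2: More load can help.** In Example 1 take $L=5$ and $\beta=1/2$, so that $\rho(x_0)=\operatorname{Tr}M=5/4$.

| $\alpha$ | first step | $(\bar x_1,\eta)$ | $\phi(\bar x_1)$ | $\phi(\eta)$ |
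|---|---|---|---|---|
| 0.10 | condensed | 0.375 | 0.240 | 0.451 |
| 0.18 | diffuse | 0.469 | 0.423 | 0.614 |

In both rows $t_\star=1$ and $\operatorname{Tr}M>\phi(\eta)$. By Theorem 2, $0<P_{\rm ret}<1$ at regular pairs near the first row, and $P_{\rm ret}=1$ near the second. The retrieval probability is therefore not monotone in the load.

**Example 3: Coherent but wrong.** Let $\alpha>L/2$ and $\beta\lambda_{\max}>1$ be regular, and let $r$ be arbitrary. By (4) below, no planted key is ever recalled. By Theorem 1, all modalities still settle on one prototype, which is a distractor.

## 5 CONCLUSION, LIMITATIONS & FUTURE WORK

At exponential load, the mTAM iteration reduces to a chain with three kinds of step. The chain determines where the network ends, how far it travels, and how likely it is to retrieve the target.

**Positioning.** The fixed-query theory describes the first comparison made by the chain. Later comparisons involve higher powers of $M$, and they can raise the capacity from zero to a positive exponential rate.

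**Limitations & future work.** The qualitative convergence theorem of Agliari et al. (2026a) holds for every memory bank. Our stronger conclusions use the Gaussian ensemble of their capacity theory, with a cue independent of the distractors and satisfying (C1) and (C2). We exclude a null set of parameters, and we do not claim that the thresholds are universal over key distributions. Normalized keys, exactly balanced chimeras and finite-size corrections remain open.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $z_t,\ x_t,\ \bar x_t$ | Network state, chain state, noiseless path |
| $\rho,\ \phi,\ b,\ y$ | Background quantities in (2) |
| $\tau=\operatorname{Tr}M$ | Squared norm of a typical vector |
| $W_t=\sum_jw_{t,j}^2$ | Sum of squared weights in a condensed step |
| $\Phi_t=\max\{m_t,\phi(x_t)\}$ | Winning score |
| $e_t=\frac12(x_t,x_t)-\Phi_t$ | Energy of the chain |

## B FORMAL DERIVATIONS: THE LIMIT CHAIN

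The function $\phi$ equals $\alpha/\beta+\beta\rho/2$ when $\beta^2\rho\le2\alpha$, and $\sqrt{2\alpha\rho}$ otherwise. It is a convex nondecreasing function of the seminorm $\sqrt\rho$. Hence it is convex, and its gradient is $y$.

A typical vector $g$ lies in the range of $M$ and satisfies $(g,M^kg)=\operatorname{Tr}M^{k+1}$. With the pseudoinverse $M^+$, it also satisfies $(g,M^+g)\le L$. Since $b(x)^2\rho(x)\le2\alpha$, Cauchy–Schwarz gives

$$|y(x)|^2\le2\alpha\lambda_{\max},\qquad (x',y(x))\le\sqrt{2\alpha\rho(x')}\le\phi(x'),\qquad (x,g)\le\sqrt{L\rho(x)}. \tag{4}$$

By induction on the steps, each state and each listed vector has the form

$$cM^kv+h,\qquad c>0,\quad v\in\{x_0,\eta_1^\star,\dots,\eta_r^\star\}, \tag{5}$$

where $h$ is built from the fresh vectors $g_{s,j}$. By (C1), every state has a nonzero component in the top eigenspace. In particular, $\rho(x_t)>0$.

### B.1 Poisson–Dirichlet Weights

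**Lemma 1.** *Let $w\sim\mathrm{PD}(\theta)$ and $W=\sum_jw_j^2$. Then $\mathbb EW=1-\theta$, and $(w_1,W)$ has a joint density. For each $\varepsilon>0$, the events $\{w_1<\varepsilon\}$ and $\{w_1>1-\varepsilon\}$ have positive probability.*

*Proof.* A size-biased pick from $w$ has law $\mathrm{Beta}(1-\theta,\theta)$ (Pitman & Yor, 1997), and its mean is $\mathbb EW$.

Condition on $E_3,E_4,\dots$. Then $(u,v)=(E_1^{-1/\theta},E_2^{-1/\theta})$ has a density, and there are constants $A,B>0$ with

$$\frac1{w_1}-1=\frac{v+A}u,\qquad \frac{W/w_1^2-1}{(1/w_1-1)^2}=\frac{v^2+B}{(v+A)^2}.$$

The right sides have nonzero Jacobian in $(u,v)$ almost everywhere. Hence so does $(w_1,W)$, which therefore has a density.

The event $E_n\le2E_1$ has positive probability and forces $w_1\le2^{1/\theta}/n$. Given the other points, $E_1$ is uniform on $(0,E_2)$, and $w_1\to1$ as $E_1\to0$. □

### B.2 Descent and No Return

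**Lemma 2.** *The following hold up to and including the time of the first tie.*

*(a) $e_{t+1}\le e_t-\frac12|x_{t+1}-x_t|^2$. After a recall or condensed step, also $e_{t+1}\le-\frac12|x_{t+1}|^2$.*

*(b) Let step $s<t$ be a recall or condensed step, and let $v\in\mathbb H$ satisfy $(x_t,v)\ge\Phi_t$. Then $|v|\ge|x_{s+1}|$, and equality forces $x_{s+1}=\dots=x_t=v$.*

*(c) If step $s<t$ is condensed, then $(x_t,y_s)<\Phi_t$ and $\sup_{j\ge2}(x_t,y_s+g_{s,j})<\Phi_t$.*

*Proof.* (a) In a diffuse step, $x_{t+1}=\nabla\phi(x_t)$. Convexity gives $\Phi_{t+1}\ge\phi(x_t)+(x_{t+1},x_{t+1}-x_t)$, which is the claim.

In the other two steps, $\Phi_t=(x_t,x_{t+1})$, so

$$e_t-\tfrac12|x_{t+1}-x_t|^2=-\tfrac12|x_{t+1}|^2.$$

It remains to check that $\Phi_{t+1}\ge|x_{t+1}|^2$. After a recall this holds because $x_{t+1}$ is listed. After a condensed step,

$$(x_{t+1},\eta_t)=|y_t|^2+w_{t,1}\tau\ge|y_t|^2+W_t\tau=|x_{t+1}|^2.$$

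(b) Both assertions follow from (a) and

$$-\tfrac12|x_{s+1}|^2\ge e_{s+1}\ge e_t\ge\tfrac12|x_t-v|^2-\tfrac12|v|^2.$$

(c) The first inequality follows from (b), since $|y_s|<|x_{s+1}|$.

The chain only multiplies by positive multiples of $M$, adds fresh vectors, and copies listed vectors. By induction there are two possibilities. Either $x_t$ has zero overlaps with every $g_{s,j}$, or

$$x_t=cM^k\Big(y_s+\sum_j\omega_jg_{s,j}\Big)+h,$$

where $c>0$ and $h$ is built from fresh vectors introduced after step $s$. In the first case we call $\eta_s$ *inactive*. In the second, either $\omega=w_s$ and we call $\eta_s$ *mixed*, or $\omega=(1,0,0,\dots)$ and we call it *pure*. The pure case occurs only if $\eta_s$ has already been recalled.

In the inactive case, all the scores in question equal $(x_t,y_s)<\Phi_t$. Otherwise

$$(x_t,y_s+g_{s,j})=c\big[(y_s,M^ky_s)+\omega_j\operatorname{Tr}M^{k+1}\big]. \tag{6}$$

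Since $\omega_1>\sup_{j\ge2}\omega_j$, the supremum over $j\ge2$ is strictly below $(x_t,\eta_s)\le\Phi_t$. □

### B.3 Termination

**Lemma 3.** *Theorem 1(i) holds for every regular pair.*

*Proof.* By (4), $\Phi_t\le\alpha/\beta+(2\alpha\lambda_{\max}+\tau)^{1/2}|x_t|$, so $e_t$ has a deterministic lower bound. Lemma 2(a) then bounds $\sum_t|x_{t+1}-x_t|^2$ by a constant.

At a condensed step with parameter $\theta$, we have $|x_t|^2\ge2\alpha/(\beta^2\lambda_{\max})$. By Lemma 1, the conditional mean of $|x_{t+1}-x_t|^2$ is

$$|(\theta\beta M-I)x_t|^2+(1-\theta)\tau\ \ge\ \frac{2\alpha}{\beta^2\lambda_{\max}}\min_{\lambda\in\operatorname{spec}M}(\theta\beta\lambda-1)^2+(1-\theta)\tau .$$

The right side is continuous and positive for $\theta\in[0,1]$, because $1/\beta$ is not an eigenvalue. The expected number of condensed steps is therefore finite, and the list is eventually constant.

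By Lemma 2(b), a second recall of the same vector locks the chain. If the chain never locks, all late steps are therefore diffuse. The top component of the state is nonzero, stays bounded, and is multiplied by $\beta\lambda_{\max}\ne1$ at each such step. Hence $\beta\lambda_{\max}<1$ and $x_t\to0$ geometrically. □

### B.4 Ties Are Exceptional

**Lemma 4.** *Almost every $(\alpha,\beta)$ is regular.*

*Proof.* Discard the values of $\beta$ for which $1/\beta$ is an eigenvalue. Fix a finite history, meaning the types of steps $0,\dots,t-1$ and the labels recalled. There are countably many histories.

Apply the update formulas of this history while ignoring their defining inequalities. The scores and $\rho(x_t)$ become real-analytic functions of $(\alpha,\beta)\in(0,\infty)^2$ and of the pairs $(w_{s,1},W_s)\in(0,1)^2$ at the condensed steps, regarded as free variables. By Lemma 1, the law of these pairs on the event of the history is absolutely continuous. A nonzero analytic function has a null zero set. By Fubini's theorem, it suffices to show that no equation describing a possible tie holds identically.

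Each listed vector is independent of $\beta$, and each state is a nonnegative power of $\beta$ times a vector independent of $\beta$. This follows by induction, since the condensed formula for $y(x)$ is invariant under rescaling of $x$. Hence $\beta^2\rho(x_t)=2\alpha$ is not an identity.

In any other tie, two competitors attain $\Phi_t$, where the competitors are the listed vectors and the background $\phi$. An inactive distractor cannot attain $\Phi_t$, by Lemma 2(c). A pure one can do so only if it was recalled at step $t-1$. This follows from Lemma 2(b), since diffuse and condensed steps always move the state. Four cases remain.

1. *A mixed distractor $\eta_s$ and any other competitor.* By (6), the score of $\eta_s$ is strictly increasing in $w_{s,1}$. No other remaining competitor depends on this variable. Indeed, the quadratic forms $(x_u,M^kx_u)$ at earlier and present times $u$, and hence all the coefficients $c$, depend on the weights only through the $W$'s.
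2. *Two planted vectors.* Since $\Phi_t>0$, this is excluded by (5), (C2) and the zero mutual overlaps of the planted vectors.
3. *A planted vector and the background.* Both formulas for $\phi$ are at least $\sqrt{2\alpha\rho}$. By (4), equality fails when $\alpha>L/2$.
4. *The distractor just recalled, $x_t=\eta_s$, and a planted vector or the background.* The score $|\eta_s|^2$ is at least $\tau$ and does not depend on $\beta$. The diffuse formula for $\phi(\eta_s)$ does depend on $\beta$. The condensed formula and the planted scores $(y_s,\eta_i^\star)$ tend to $0$ as $\alpha\to0$, by (4).

None of these equations is an identity. □

## C FORMAL DERIVATIONS: FROM THE NETWORK TO THE CHAIN

Fix a regular pair. We write w.h.p. for "with probability tending to one". Choose $R$ such that $\gamma(|\xi|>R)\le e^{-2\alpha d}$ for large $d$. W.h.p. every key satisfies $|\xi|\le R$. Since $DT(z)=\beta\operatorname{Cov}_{p(z)}(\xi)$, the map $T$ is then $\beta R^2d$-Lipschitz.

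### C.1 Finite Times

**Proposition 1.** *For each fixed $t$, the network and the chain can be coupled so that all overlap matrices among $z_0,\dots,z_t$ and the planted keys converge in probability to those of the chain.*

*Proof.* **An auxiliary trajectory.** Let $\Psi$ be the upper tail of the standard normal law. Put $N=e^{(\log d)^2}$ and define $a$ by $K\Psi(a)=N$, so that $a\sim\sqrt{2\alpha d}$. For $\rho(z)>0$ let

$$X_z(\xi):=\frac{\langle z,\xi\rangle}{\sqrt{d\rho(z)}},\qquad H(z):=\{\xi:X_z(\xi)>a\}.$$

Under $\gamma$, the variable $X_z$ is standard normal and $\gamma(H(z))=N/K$.

Start from $\hat z_0=z_0$, the list of planted keys, and $U_0=\emptyset$. Choose each step type by the rules of the chain, applied to $\hat z_t$ and the current list, and treat a tie as diffuse. Recall and diffuse steps are defined as in the chain and leave $U_t$ unchanged.

At a condensed step, reveal all distractors in $H(\hat z_t)\setminus U_t$. Call them $\xi_{t,1},\dots,\xi_{t,N_t}$, in decreasing order of score, and let $\hat w_t$ be their softmax weights normalized among themselves. Set

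$$\hat z_{t+1}=\sum_j\hat w_{t,j}\,\xi_{t,j},\qquad U_{t+1}=U_t\cup H(\hat z_t),$$

and add $\xi_{t,1}$ to the list. If $N_t=0$, set $\hat z_{t+1}=0$ and add nothing.

Each explored region is determined by what was revealed before. Given the past, the hidden distractors are therefore i.i.d. with law $\gamma(\cdot\mid U_t^c)$. Since $\gamma(U_t)\le tN/K$, this law is at most $2\gamma$.

**Induction hypothesis.** We construct the coupling so that, w.h.p., the following hold at time $t$.

- **(H1)** The earlier step types and recalled labels agree with those of the chain, and each $N_s\le2N$.
- **(H2)** All overlaps among $\hat z_0,\dots,\hat z_t$, the planted keys and the revealed keys are uniformly within $o(1)$ of those in the chain. Here $\xi_{s,j}$ corresponds to $y_s+g_{s,j}$.
- **(H3)** $\|z_t-\hat z_t\|\le d^{-A}$ for every fixed $A$.

These hold at $t=0$. Assume them at time $t$.

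The chain has no ties. After discarding an event of arbitrarily small probability, the strict inequalities defining its step $t$, and those in Lemma 2(c), hold with a deterministic margin. The constants $c>0$ below may depend on this margin. We let $d\to\infty$ first and then let the discarded probability tend to zero.

By (H2), the two processes take the same kind of step and recall the same label, if any. Condition on the past and write $z=\hat z_t$, $\rho=\rho(z)$.

There are $e^{o(d)}$ planted or previously revealed keys. By (H2) and Lemma 2(c), omitting the recalled key if there is one,

$$\sum_{\text{planted or revealed}}e^{\beta\langle z,\xi\rangle}\le e^{\beta d(\Phi_t-c)}. \tag{7}$$

Let $Z$ be the corresponding sum over hidden keys. We show in each case that, w.h.p.,

$$\|T(\hat z_t)-\hat z_{t+1}\|\le N^{-c}. \tag{8}$$

Since $N$ grows faster than every power of $d$, (8) and the Lipschitz bound on $T$ give (H3) at time $t+1$.

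**Recall step.** With $b=b(z)\le\beta$, subadditivity gives $\mathbb EZ^{b/\beta}\le2Ke^{b^2\rho d/2}$. By Markov's inequality, w.h.p. $Z\le e^{\beta d(\phi(x_t)+o(1))}$. Together with (7), this shows that the recalled key has weight at least $1-e^{-cd}$. This gives (8), and (H2) is immediate.

**Diffuse step.** Put $Y(\xi)=\exp(\beta\langle z,\xi\rangle-\beta^2\rho d/2)$. The measure $Y\gamma$ is $\mathcal N(\beta Mz,M\otimes I_d)$. Under it, each $X_{\hat z_s}$ has variance one and mean at most $\beta\sqrt{\rho d}\le(1-c)a$. It therefore gives $U_t$ exponentially small mass. Hence, for a hidden key, $\mathbb EY=1+O(e^{-cd})$ and $\mathbb E[Y\xi]=\beta Mz+O(e^{-cd})$.

The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_iV_i|^q\le2\sum_i\mathbb E|V_i|^q$ for independent centered real variables and $1\le q\le2$. Choose $q\in(1,2]$ with $q\beta^2\rho/2\le\alpha-c$. Apply the inequality to the average, over hidden keys, of $Y$ and of each coordinate of $Y\xi$. Each centered $q$-th absolute moment is at most

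$$d^{O(1)}K^{1-q}e^{q(q-1)\beta^2\rho d/2}\le e^{-c'd}.$$

By Markov's inequality and a union bound, w.h.p. $Z=e^{\beta d(\phi(x_t)+o(1))}$ and the softmax mean of the hidden keys is $\beta Mz+O(e^{-cd})$. With (7), this gives (8). Property (H2) is preserved by multiplication by $\beta M$.

**Condensed step: the new keys.** For an earlier condensed step $s$, the correlation of $X_z$ and $X_{\hat z_s}$ is $(x_t,y_s)/\phi(x_t)+o(1)$. By Lemma 2(c), it is at most $1-c$. Consequently

$$\gamma\big(H(z)\cap H(\hat z_s)\big)\le\gamma(X_z+X_{\hat z_s}>2a)\le e^{-a^2/(2-c)}.$$

Since $\gamma(H(z))=e^{-a^2/2+o(d)}$, we obtain $\gamma(U_t\mid H(z))\le e^{-c'd}$.

The count $N_t$ is thus binomial with mean $(1+o(1))N$, and $N_t/N\to1$ in probability. Given $N_t\le2N$, the new keys are, before ordering, within total variation distance $2Ne^{-c'd}=o(1)$ of an i.i.d. sample from $\gamma(\cdot\mid H(z))$. We may work with such a sample.

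Put $X_j=X_z(\xi_{t,j})$. W.h.p. all $X_j$ lie in $[a,a+1]$, because $N\Psi(a+1)/\Psi(a)\le Ne^{-a}\to0$. Take independent standard normals $X_j'$ and set

$$\hat g_j:=\xi_{t,j}+(X'_j-X_j)\frac{Mz}{\sqrt{d\rho}} .$$

By Gaussian regression, the $\hat g_j$ are i.i.d. with law $\gamma$ and independent of the $X_j$. Uniformly in $j$,

$$\xi_{t,j}=(b(z)+o(1))Mz+\hat g_j. \tag{9}$$

Consider an overlap of some $\hat g_j$ with itself, with another $\hat g_i$, or with an earlier vector. By Gaussian and Bernstein tail bounds, it differs from its value for fresh vectors by more than a small $\delta$ with probability at most $2e^{-c\delta^2d}$. There are $O(N^2)=e^{o(d)}$ such overlaps. Hence (H2) extends to the new keys.

**Condensed step: the weights.** Put $\zeta=\beta\sqrt{d\rho}$ and $\theta=b(x_t)/\beta$, so that $\zeta/a=1/\theta+o(1)$. By the margin and the boundedness of the states, $\theta$ lies in a compact subset of $(0,1)$.

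The numbers $V_j=N\Psi(X_j)/\Psi(a)$ are the order statistics of $N_t$ uniform points in $[0,N]$. Any fixed number of the first ones converge in law to $E_1,E_2,\dots$. On $[a,a+1]$ we have $-(\log\Psi)'=(1+o(1))a$. Therefore, uniformly in $j$,

$$\frac{\hat w_{t,j}}{\hat w_{t,1}}=\Big(\frac{V_j}{V_1}\Big)^{-1/\theta+o(1)},\qquad e^{\zeta(X_1-a)}=\Big(\frac N{V_1}\Big)^{1/\theta+o(1)}. \tag{10}$$

For $1<q<1/\theta$, the mean of $\sum_{V_j>B}V_j^{-q}$ is $O(B^{1-q})$. This controls the tail of the weights, so the law of $\hat w_t$ approaches $\mathrm{PD}(\theta)$ weakly on $\ell^1$.

We can thus draw the chain's $w_t$ with its correct conditional law so that $\sum_j|\hat w_{t,j}-w_{t,j}|\to0$ in probability. This uses only revealed data and independent extra randomness, so it does not affect the law of the hidden keys. Since $\hat z_{t+1}$ is a convex combination of the new keys, (H2) follows at time $t+1$.

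It remains to bound the keys that stay hidden. Let $\psi$ be the standard normal density. Using $\psi(u)\le\psi(a)e^{a(a-u)}$ and $K\psi(a)\sim aN$,

$$\mathbb E\sum_{\text{hidden},\ X_z\le a}e^{\zeta(X_z-a)}\le\frac{2K\psi(a)}{\zeta-a}=O(N).$$

By (10), the top term is w.h.p. at least $N^q$ for some $q>1$. The keys that stay hidden therefore have relative weight at most $N^{-c}$. The top score is $d(\phi(x_t)+o(1))$, so (7) shows that the earlier keys have exponentially small weight. This proves (8) and completes the induction. □

### C.2 Trapping

**Lemma 5.** *(a) Suppose all keys satisfy $|\xi|\le R$, and some key satisfies $p_\mu(\xi_\mu)\ge1-e^{-cd}$. There are $\delta,c'>0$, depending only on $c,\beta,R$, such that for large $d$ and all $|z-\xi_\mu|\le\delta$,*

$$1-p_\mu(z),\quad\|T(z)-\xi_\mu\|,\quad\|DT(z)\|\ \le\ e^{-c'd}.$$

*(b) There are $\delta,c>0$ such that, w.h.p., for all $|z|\le\delta$,*

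$$\max_\mu p_\mu(z),\quad\|T(z)-\beta Mz\|,\quad\|DT(z)-\beta M\|\ \le\ e^{-cd}.$$

*Proof.* (a) On the ball, each ratio $p_\nu/p_\mu$ changes by a factor of at most $e^{2\beta\delta Rd}$. Choose $\delta$ with $2\beta\delta R<c/2$. The other two bounds follow from

$$\|T(z)-\xi_\mu\|\le2R\sqrt d\,(1-p_\mu),\qquad\|DT(z)\|\le4\beta R^2d\,(1-p_\mu).$$

(b) Choose $\delta$ with $\beta\delta R<\alpha/10$ and $\beta^2\lambda_{\max}\delta^2<\alpha/2$. Let $F$ be a monomial of degree at most two in the coordinates of $\xi$. For $|z|\le\delta$ and large $d$, the function

$$F(\xi)\,e^{\beta\langle z,\xi\rangle}\,\mathbf 1_{|\xi|\le R}$$

is bounded by $e^{\alpha d/10}$, and so is its Lipschitz constant in $z$.

By Hoeffding's inequality, its average over the distractors deviates from its mean by more than $e^{-\alpha d/4}$ with probability at most $2\exp(-e^{\alpha d/4})$. Take a union bound over $F$ and over an $e^{-\alpha d}$-net of the ball, which has $e^{O(d^2)}$ points. W.h.p. the deviation is $O(e^{-\alpha d/4})$ on the whole ball.

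By Cauchy–Schwarz, removing the truncation changes the mean by at most $d^{O(1)}e^{-\alpha d/2}$. The planted keys add at most $re^{\alpha d/10}/K$ to the average. Finally, $\mathbb Ee^{\beta\langle z,\xi\rangle}\ge1$.

It follows that the first two moments of the keys under $p(z)$ are exponentially close to those of $\mathcal N(\beta Mz,M\otimes I_d)$, and that each weight is at most $2e^{\alpha d/10}/K$. Since $DT=\beta\operatorname{Cov}$, the claim follows. □

### C.3 Proof of Theorem 1

Lemmas 3 and 4 give part (i) and the regularity of almost every pair.

Fix $\varepsilon>0$. Choose a deterministic time $t_1$ such that, with probability at least $1-\varepsilon/2$, one of two events occurs. Either the chain locks before $t_1$, or all its steps from $t_1$ on are diffuse and $|x_{t_1}|<\delta/2$, with $\delta$ as in Lemma 5(b). Couple the processes beyond time $t_1$ by Proposition 1.

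On the first event, $\hat z_{t_1}$ is w.h.p. a stored key. The recall estimate in the proof of Proposition 1 gives the hypothesis of Lemma 5(a), with a deterministic $c$, outside an event of probability $\varepsilon/4$. By (H3), $z_{t_1}$ lies in the ball of that lemma. The map $T$ sends this ball into itself and contracts it by a factor $e^{-c'd}$.

On the second event, $\beta\lambda_{\max}<1$. By Lemma 5(b), $T$ maps $\{|z|\le\delta\}$ into itself with Lipschitz constant $\beta\lambda_{\max}+o(1)$. Its fixed point is exponentially close to $0$, and $z_{t_1}$ lies in this ball w.h.p. This proves (iii).

In both cases, the length of the trajectory after a time $t$, measured in $|\cdot|$, decays geometrically in $t$, uniformly in large $d$. The same holds for the chain. Let the coupling horizon in Proposition 1 grow sufficiently slowly with $d$. Convergence at fixed times and these tail bounds then give (ii). □

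## D FORMAL DERIVATIONS: RETRIEVAL PROBABILITY

### D.1 Proof of Theorem 2

By Theorem 1(iii) and Lemma 5(b), $P_{\rm ret}$ exists and equals the probability of locking at $\eta$. We use two observations.

First, locking at $\eta$ requires $\tau>\phi(\eta)$. Conversely, if $\tau>\phi(\eta)$, then any recall of $\eta$ is followed by locking. Indeed, (4) gives $(\eta,\eta_s)=(\eta,y_s)\le\phi(\eta)$ for every listed distractor.

Second, if a recall or condensed step produces a state of squared norm above $\tau$, then $\eta$ is never recalled afterwards, by Lemma 2(b). This applies to any recall of a distractor, since $|\eta_s|^2=|y_s|^2+\tau>\tau$.

**Part (i).** Suppose the chain locks at $\eta$. Then $\tau>\phi(\eta)$, and the first recall, at some time $t$, is a recall of $\eta$.

For $u\le t$, write $x_u=c_uM^ux_0+h_u$ as in (5), and $\bar x_u=\bar c_uM^ux_0$. The term $h_u$ can only increase $\rho$. Hence

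$$c_{u+1}\le\min\Big\{\beta c_u,\sqrt{2\alpha/\rho(M^ux_0)}\Big\},$$

while $\bar c_u$ satisfies the same recursion with equality. Thus $c_t\le\bar c_t$.

The quantity $\phi(cx)/c=\min_{0<b\le c\beta}\{\alpha/b+b\rho(x)/2\}$ is nonincreasing in $c$. Therefore

$$(M^tx_0,\eta)>\frac{\phi(x_t)}{c_t}\ge\frac{\phi(c_tM^tx_0)}{c_t}\ge\frac{\phi(\bar x_t)}{\bar c_t},$$

which gives $t_\star\le t<\infty$.

**Part (ii).** There are no ties, so the chain follows $\bar x_t$ by diffuse steps until time $t_\star$. It then recalls $\eta$ and locks.

**Part (iii).** Let $s<t_\star$ be the first time with $\beta^2\rho(\bar x_s)\ge2\alpha$. The chain follows the noiseless path up to time $s$. By regularity, step $s$ is condensed.

By Lemma 1, with positive probability $W_s$ is so close to $1$ that $|x_{s+1}|^2=|y_s|^2+W_s\tau>\tau$. The second observation gives $P_{\rm ret}<1$.

For positivity, we first note that $Mx_0$ is not an eigenvector of $M$. If it were, then $(\bar x_t,\eta)/\sqrt{\rho(\bar x_t)}$ would be constant in $t$, because $\eta$ lies in the range of $M$. But this ratio is at most $\sqrt{2\alpha}$ at time $s$ and exceeds $\sqrt{2\alpha}$ at time $t_\star$.

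Consequently $M\bar x_t$ and $M\bar x_u$ are not parallel for $u<t$. The Cauchy–Schwarz inequality in (4) is then strict:

$$(\bar x_t,y(\bar x_u))<\phi(\bar x_t). \tag{11}$$

By Lemma 1, with positive probability every condensed step $u<t_\star$ has $w_{u,1}<\varepsilon$, and hence $W_u<\varepsilon$. On this event, continuity of $y$ gives $x_t=\bar x_t+o(1)$ as $\varepsilon\to0$, for $t\le t_\star$ up to the first recall. Each listed distractor $\eta_u$ then has score $(\bar x_t,y(\bar x_u))+o(1)$.

For small $\varepsilon$, (11) shows that no distractor is recalled during this period. By the definition of $t_\star$, the target is recalled at time $t_\star$ at the latest. Thus $P_{\rm ret}>0$. □

### D.2 Proof of Corollary 1

Each $\bar x_k$ is a positive multiple of $M^kx_0$. By (4), the inequality $(\bar x_k,\eta)>\phi(\bar x_k)$ implies $\alpha<\sigma_k$, and the converse holds when $\beta^2\rho(\bar x_k)\ge2\alpha$. Likewise $\tau>\phi(\eta)$ implies $\alpha<\sigma_\star$. The $\sigma_k$ do not change when the cue is rescaled. Theorem 2(i) therefore gives both assertions for $\alpha>\alpha_+$.

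Now assume $\beta\lambda_{\min}>1$ and $\alpha<\sigma_\star$. Since $\operatorname{Tr}M^2\ge\lambda_{\min}\tau$,

$$2\alpha<\frac{\tau^2}{\operatorname{Tr}M^2}<\beta^2\operatorname{Tr}M^2=\beta^2\rho(\eta).$$

Hence $\phi(\eta)=\sqrt{2\alpha\operatorname{Tr}M^2}<\tau$. We also use the inequality $\rho(Mx)\ge\lambda_{\min}^2\rho(x)$.

**Part (i).** By (4), $2\alpha<2\sigma_\star\le L<\beta^2\rho(x_0)$. If $\beta^2\rho(\bar x_t)>2\alpha$, then

$$\beta^2\rho(\bar x_{t+1})\ge2\alpha\beta^2\lambda_{\min}^2>2\alpha.$$

The whole noiseless path thus lies in the condensed region, and $t_\star=\inf\{k:\sigma_k>\alpha\}$. For $\alpha<\alpha_-$ we have $t_\star=0$, and Theorem 2(ii) applies. For $\alpha_-<\alpha<\alpha_+$ we have $1\le t_\star<\infty$, and Theorem 2(iii) applies.

**Part (ii).** Choose $k$ with $\sigma_k>\alpha$. The sequence $\rho((\beta M)^tx_0)$ is strictly increasing. For $\kappa$ in some open interval, $\beta^2\rho(\kappa(\beta M)^tx_0)$ is therefore below $2\alpha$ for $t<k$ and above $2\alpha$ for $t=k$.

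A tie at a time $t<k$ is a nontrivial quadratic equation in $\kappa$, so we can choose $\kappa$ to avoid all such ties. The chain then takes diffuse steps, recalls $\eta$ by time $k$, and locks. The pair $(\alpha,\beta)$ is regular for this cue, and $P_{\rm ret}=1$.

**Part (iii).** If $M$ has one distinct positive eigenvalue, then $\sigma_k$ does not depend on $k$.

Otherwise, let $\Pi$ and $\Pi'$ be the spectral projections of the $L\times L$ matrix $M$ for $\lambda_{\max}$ and for a smaller positive eigenvalue $\lambda'$. Let $n$ and $n'$ be their ranks. Take $z_0=\Pi\xi_1^\star+\Pi'\hat g$, where $\hat g\sim\gamma$ is independent of the keys. Then

$$\sigma_k=\frac{n^2}{2\big(n+n'(\lambda'/\lambda_{\max})^{2k+2}\big)},$$

which increases strictly to $n/2$. Since $\sigma_\star\ge\tau/(2\lambda_{\max})\ge n/2$, we obtain $\alpha_-=\sigma_0<n/2=\alpha_+$. □
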